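# Calibration of Unsynchronized Sensor Networks with Application to Spanning Tree Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of sensors in $\mathbb R^d$, $d\ge2$, whose positions and clock offsets are all unknown. Each link reports a single one-way time of flight. We prove that if the graph of links is $(d^2+d+2)$-connected and the positions are generic, then the measurements determine the positions up to an isometry and the clocks up to a common shift. The constant is optimal in every dimension: with connectivity one less, there can be a continuum of solutions. As a consequence, every $(d^2+d+2)$-connected graph has a spanning tree whose removal leaves a graph that is rigid in $\mathbb R^d$. This determines the optimal constant in a theorem of Garamvölgyi, Jordán, Király and Villányi, who required $d^2+3d+5$. The proof starts from an idea used in the calibration of ultrasound scanners, namely that a wrong delay destroys the low rank of the squared distance matrix. We prove an exact form of this principle for one sensor and then average it over a random ordering of the network.

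## I. Introduction

A time of flight gives a distance only when the transmitter and the receiver agree on the time. In many acoustic and radio networks they do not. One remedy is to measure every link in both directions, so that the clock errors cancel. This is impossible when some devices only transmit and others only listen. The clocks must then be found together with the positions.

In this work we ask how well connected a network must be for this joint problem to have a unique solution. There are three difficulties:

- every measurement is corrupted by two unknown offsets;
- the offsets are added to the distances, whereas the low rank structure belongs to the squared distances;
- a solution can be isolated and still not be unique.

Our starting point is the calibration method of Parhizkar, Karbasi, Oh and Vetterli [1]. Their measurements contain one unknown delay. They subtract a candidate delay, square the entries, and test whether the result can be completed to a distance matrix of low rank. In [1] this test is a heuristic. We prove that a version of it is exact for a sensor in generic position, even when every sensor has its own delay. We then use it to count the degrees of freedom of a false solution. The count gives the optimal connectivity, and it also answers a question in graph theory.

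### A. Related work

For synchronized sensors the question is classical. Lovász and Yemini [2] showed that 6-connected graphs are rigid in the plane, and Jackson and Jordán [3] showed that they are globally rigid. Villányi [4] proved that $d(d+1)$-connected graphs are globally rigid in $\mathbb R^d$, which is optimal. The random ordering in our proof, and the estimate (9) below, are adapted from his argument for local rigidity.

Networks with unknown clocks were studied by Cros, Amblard, Prieur and Da Rocha [5] under the name *pseudorange rigidity*. They proved that a generic network is infinitesimally rigid exactly when its graph contains a rigid spanning subgraph and a spanning tree that are edge-disjoint. A related theorem for coordinated edge motions appears in [6]. These results concern local uniqueness. Global uniqueness for one receiver and known transmitters is analysed by Boutin and Kemper [7], [8]. Rank constraints have been used to compute unknown offsets in bipartite networks [9], [10]. We know of no earlier connectivity condition for global uniqueness with one-way measurements.

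The decomposition in [5] has also been studied for its own sake, because of Kriesell's conjecture that a highly connected graph remains well connected after a suitable spanning tree is removed. For $d=2$, Cheriyan, Durand de Gevigney and Szigeti [11] showed that 8-connectivity gives the decomposition. For general $d$, Garamvölgyi, Jordán, Király and Villányi [12] showed that connectivity $d^2+3d+5$ suffices, and left the optimal value open. We show that it is $d^2+d+2$, and that the same connectivity already gives global uniqueness. In three dimensions, [5] and [12] give local uniqueness at connectivity 23. We obtain global uniqueness at connectivity 14.

The paper is organized as follows. Sections II and III give the model and the problem. Sections IV and V collect the tools for local calibration and for a single sensor. Section VI states the main results, Section VII proves them, and Section VIII shows that the constant is optimal. The lemmas are proved in the Appendix.

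## II. Time of Flight with Unknown Clocks

### A. Measurements

Let $G=(V,E)$ be a connected simple graph on $n\ge d+1$ sensors, where $d\ge2$. Each edge is oriented from its transmitter to its receiver. The orientation is known and arbitrary. Sensor $v$ has position $p_v\in\mathbb R^d$ and clock offset $b_v\in\mathbb R$. With the propagation speed normalized to one, the link $u\to v$ reports
$$\rho_{uv}=\|p_u-p_v\|+b_v-b_u .$$

Suppose that $(q,b')$ produces the same measurements, with $q$ also in $\mathbb R^d$, and put $\lambda=b-b'$. Then
$$\|q_u-q_v\|=\|p_u-p_v\|+\lambda_v-\lambda_u\qquad\text{for every link }u\to v.\tag{1}$$
We call $q$ *equivalent* to $p$ if (1) holds for some $\lambda$.

### B. The rank constraint

A squared distance matrix in $\mathbb R^d$ has rank at most $d+2$. We use the linear relations behind this fact. If $\sum_ic_i=0$ and $\sum_ic_iq_i=0$, then
$$\sum_ic_i\|z'-q_i\|^2=\sum_ic_i\|q_i\|^2\qquad\text{for all }z'\in\mathbb R^d.\tag{2}$$
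A candidate set of delays is admissible only if the corrected measurements, once squared, satisfy these relations.

## III. Problem Setting

A configuration is *generic* if its $dn$ coordinates are algebraically independent over $\mathbb Q$. Almost every configuration is generic. It is in *general position* if any $d+1$ of its points are affinely independent. Two configurations are *congruent* if all their corresponding distances agree, that is, if they differ by an isometry.

We say that $G$ is *uniquely calibratable* in $\mathbb R^d$ if, for every generic $p$, every equivalent $q$ is congruent to $p$. In that case (1) forces $\lambda$ to be constant. Nothing is assumed about $b$, $b'$ or $q$.

A graph is *$k$-connected* if it has more than $k$ vertices and stays connected when fewer than $k$ vertices are deleted. Our goal is to find the least $k$ for which every $k$-connected graph is uniquely calibratable.

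We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Given a solution of (1), a set $A\subseteq V$ is *preserved* if $p|_A$ and $q|_A$ are congruent. Two facts will be used repeatedly.

- **P0.** An edge $uv$ is preserved if and only if $\lambda_u=\lambda_v$.
- **P1.** If $p$ is in general position and two preserved sets share at least $d+1$ vertices, then their union is preserved.

The first is immediate from (1). The second holds because an isometry is determined by its values on $d+1$ affinely independent points.

## IV. Local Calibration

Put $C=\binom{d+1}2$. The rigidity matrix $R(p)$ is the Jacobian of $p\mapsto(\frac12\|p_u-p_v\|^2)_{uv\in E}$. The graph is *$d$-rigid* if $R(p)$ has rank $dn-C$ for generic $p$. We say that $G$ *splits* if it contains a $d$-rigid spanning subgraph and a spanning tree with no common edge.

We need a standard fact about square roots.

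**Lemma 1.** *Let $K\subseteq\mathbb R$ be a field and let $f_1,\dots,f_j\in K[Z]$ be irreducible polynomials in several variables, no two of them proportional. Let $z$ be a real point whose coordinates are algebraically independent over $K$, and let $x_i^2=f_i(z)$. Then the products $\prod_{i\in I}x_i$, $I\subseteq\{1,\dots,j\}$, are linearly independent over $K(z)$. Moreover, every polynomial equation over $K$ satisfied by $(z,x)$ is satisfied by all $(Z,X)$ with $X_i^2=f_i(Z)$.*

Since $d\ge2$, the lemma applies to squared distances. Indeed, the real zero set of such a quadratic contains no hyperplane, so it has no linear factor.

Let $J(p)$ be the Jacobian of $(p,b)\mapsto\rho$. Its kernel always contains the infinitesimal isometries and the constant clock shifts. We call this subspace *trivial*.

**Lemma 2** ([5]). *For generic $p$, the kernel of $J(p)$ is trivial if and only if $G$ splits.*

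**Lemma 3.** *Let $p$ be generic.*

*(a) If $G$ splits, then every configuration equivalent to $p$ is congruent to a generic one.*

*(b) If $G$ does not split, then there is a continuum of pairwise noncongruent generic configurations equivalent to $p$.*

All three lemmas are proved in Appendix A.

We compute transcendence degrees by derivations. Let $K\subseteq\mathbb R$ be a field and $a$ a real tuple. As $\partial$ ranges over the derivations of $\mathbb R$ that vanish on $K$, the vectors $\partial a$ form a real vector space of dimension $\operatorname{trdeg}(K(a)/K)$. Such derivations vanish on every number algebraic over $K$.

## V. Reconstruction from a Single Sensor

The next lemma is the exact form of the rank test. It says that one generic sensor detects any error in the relative positions or relative clocks of its neighbors.

**Lemma 4.** *Let $K\subseteq\mathbb R$ be a field. Let $p_1,\dots,p_j\in K^d$ and $q_1,\dots,q_j\in K^d$ each be in general position, and let $\lambda_i\in K$ and $s_i\in\{\pm1\}$. Suppose that the coordinates of $z\in\mathbb R^d$ are algebraically independent over $K$, and that $z'\in\mathbb R^d$ and $\mu\in\mathbb R$ satisfy*
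$$\|z'-q_i\|=\|z-p_i\|+s_i(\mu-\lambda_i),\qquad i=1,\dots,j.\tag{3}$$
*Assume that either $j\ge d+2$, or $j\ge d+1$ and $\mu\in K$. Then $\lambda_i=\mu$ for all $i$, and $(z,p_1,\dots,p_j)$ is congruent to $(z',q_1,\dots,q_j)$.*

The proof is in Appendix B. The equations (1) at a vertex $v$ have the form (3), with $(z,z',\mu)=(p_v,q_v,\lambda_v)$ and with $s_i$ recording the direction of the link.

The following consequence is proved in Appendix C. It is the analogue of an argument of [13] and [14] for ordinary distances.

**Lemma 5.** *Let $p$ and $q$ be generic and satisfy (1). If $\deg v\ge d+2$ and $G-v$ splits, then $N[v]$ is preserved.*

## VI. Main Results

Table I summarizes the notation.

**Table I: Summary of notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | number of sensors | $p$ | true positions |
| $d$ | dimension | $q$ | competing positions |
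| $C$ | $d(d+1)/2$ | $\lambda$ | clock errors |
| $k$ | $2C+2=d^2+d+2$ | $N[v]$ | $v$ and its neighbors |

**Theorem 1.** *Let $d\ge2$. Every $(d^2+d+2)$-connected graph, with any orientation of its edges, is uniquely calibratable in $\mathbb R^d$.*

Together with Lemma 3(b), this gives a purely combinatorial statement.

**Corollary 1.** *Let $d\ge2$. Every $(d^2+d+2)$-connected graph $G$ has a spanning tree $T$ such that $G-E(T)$ is $d$-rigid.*

Neither constant can be lowered.

**Theorem 2.** *For every $d\ge2$ there are infinitely many $(d^2+d+1)$-connected graphs that do not split. For these graphs, with any orientation, every generic configuration has a continuum of noncongruent equivalent configurations.*

In view of [4], losing all synchronization raises the required connectivity by exactly two, whatever the dimension.

## VII. Proof of Theorem 1

It is enough to prove the following statement.

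> $(*)$ If $G$ is $k$-connected and $p,q$ are equivalent and both generic, then they are congruent.

Indeed, $(*)$ and Lemma 3(b) show that $G$ splits. By Lemma 3(a), any $q$ equivalent to a generic $p$ can then be made generic by an isometry, and $(*)$ applies to it.

Suppose that $(G,p,q,\lambda)$ is a counterexample to $(*)$ with as few vertices as possible. Adding a constant to $\lambda$ does not affect (1). We choose this constant transcendental over all the other data, so that
$$\operatorname{trdeg}\big(\mathbb Q(p,q,\lambda)/\mathbb Q\big)\ge dn+1.\tag{4}$$
We will show that the left side is at most $dn$.

**Step 1: no set $N[v]$ is preserved.** Suppose that $N[v]$ is preserved. Then $N[v]\ne V$, so $n\ge k+2$. By P0, $\lambda$ is constant on $N[v]$.

Delete $v$ and join all nonadjacent pairs in $N(v)$, with any orientation. Equation (1) holds on the new edges. The new graph is $k$-connected, because any path through $v$ can be shortened to avoid it. By minimality, $V\setminus\{v\}$ is preserved. It shares at least $k\geq d+1$ vertices with $N[v]$, so $V$ is preserved by P1. This is a contradiction.

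In the plane we need one more fact, proved in Appendix D.

**Lemma 6.** *Let $d=2$. If $G$ is 8-connected and $\deg v=8$, then $G-v$ splits.*

By Lemmas 5 and 6 and Step 1, our counterexample has no vertex of degree 8 when $d=2$. Hence
$$\deg v\ge k\ \text{ for all }v,\qquad\text{and}\qquad \deg v\ge9\ \text{ if }d=2.\tag{5}$$

**Step 2: adding the sensors one at a time.** Call the level sets of $\lambda$ *classes*. Fix an ordering of $V$. For a vertex $v$, let $S_v$ be the set of its earlier neighbors, and put $j_v=|S_v|$. Let $K_v$ be the field generated by the coordinates of $p_u,q_u,\lambda_u$ for all earlier vertices $u$, and put
$$\tau_v=\operatorname{trdeg}\big(K_v(p_v,q_v,\lambda_v)/K_v\big).$$
By (4),
$$\sum_v(\tau_v-d)\ge1.\tag{6}$$

We call $v$ a *leader* if it is the first vertex of its class. Put $d_v=d+1$ for a leader and $d_v=d$ otherwise. If $v$ is not a leader, then $\lambda_v\in K_v$.

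Let $\partial$ be a derivation that vanishes on $K_v(p_v)$. Applying it to (3) gives
$$w_i\cdot\partial q_v=s_i\,\partial\lambda_v\quad(i\in S_v),\qquad w_i=\frac{q_v-q_i}{\|q_v-q_i\|}.$$
Any $d$ of the vectors $w_i$ are independent, since $q$ is generic.

Any $d+1$ of the vectors $(w_i,s_i)$ are also independent. To see this, note that a dependence among $d+1$ of the $w_i$ is unique up to scale. Its coefficients can be written as $c_i\|q_v-q_i\|$, with $c_i\in\mathbb Q(q)$ not all zero. By Lemma 1, $\sum_i s_ic_i\|q_v-q_i\|\ne0$.

It follows that $(q_v,\lambda_v)$ has transcendence degree at most $(d_v-j_v)^+$ over $K_v(p_v)$, where $t^+=\max(t,0)$. Thus
$$\tau_v\le d+(d_v-j_v)^+.$$
Now suppose that $j_v\ge d_v+1$ and $\tau_v=d$. Then $(q_v,\lambda_v)$ is algebraic over $K_v(p_v)$, so the coordinates of $p_v$ are algebraically independent over $K_v$. By Lemma 4, the set $S_v\cup\{v\}$ is preserved.

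Call $S\subseteq N(v)$ *good* if $S\cup\{v\}$ is preserved. For a leader with $j_v\ge1$, the set $S_v$ is not good, by P0. The bounds above therefore combine into $\tau_v-d\le\alpha_v+\beta_v$, where
$$\begin{aligned}\alpha_v&=(d-j_v)^+-\mathbf 1[\,j_v\ge d+1\text{ and }S_v\text{ is not good}\,],\\ \beta_v&=\mathbf 1[\,v\text{ is a leader and }j_v\le d+1\,].\end{aligned}\tag{7}$$

**Step 3: averaging.** We now choose the ordering uniformly at random.

**Lemma 7.** *Assume (5), and assume that no set $N[v]$ is preserved. Then every class $X$ satisfies*
$$\sum_{v\in X}\mathbb E[\alpha_v+\beta_v]\le0.$$

The proof is in Appendix E. Summing over the classes, we find an ordering with $\sum_v(\tau_v-d)\le0$. This contradicts (6) and proves Theorem 1. ∎

## VIII. Extremal Networks

We prove Theorem 2 with the construction of Lovász and Yemini [2]. Take a $(k-1)$-regular, $(k-1)$-connected graph $H$ on $h>k$ vertices. Such graphs exist for all large even $h$. Replace each vertex by a clique on $k-1$ vertices, and attach its $k-1$ edges to distinct vertices of that clique. Call the result $G$.

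Deleting at most $k-2$ vertices leaves every clique nonempty and destroys at most $k-2$ edges of $H$. Hence $G$ is $(k-1)$-connected.

The rows of $J(p)$ belonging to one clique have rank at most $(d+1)(k-1)-C-1$. There are $h(2C+1)/2$ other rows. Therefore
$$\operatorname{rank}J(p)\le(d+1)n-h(C+1)+\frac{h(2C+1)}2=(d+1)n-\frac h2<(d+1)n-C-1.$$
By Lemma 2, $G$ does not split. Lemma 3(b) gives the remaining assertion. ∎

## IX. Conclusion and Future Work

We have shown that $d^2+d+2$ is the exact connectivity that guarantees unique calibration of a generic network with unknown clocks. It is also the exact connectivity that guarantees a spanning tree with a $d$-rigid complement.

Our results concern uniqueness from exact data. They give neither an efficient reconstruction algorithm nor a bound on the effect of noise. A characterization of all uniquely calibratable graphs also remains open. One obstacle is that Lemma 4 removes only one degree of freedom per sensor, however many neighbors the sensor has.

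## Appendix

### A. Proofs of Lemmas 1, 2 and 3

*Lemma 1.* By unique factorization, no nonempty product of distinct $f_i$ is a square in $K(Z)$. Hence adjoining the $x_i$ to $K(z)$ gives an extension of degree $2^j$, with the stated products as a basis. For the second claim, reduce the given polynomial modulo the relations $X_i^2=f_i(Z)$. The result is multilinear in $X$. By the first claim its coefficients vanish at $z$, so they vanish identically. ∎

*Lemma 2.* Let $\ell_e$ be the length of the edge $e$, and let $B$ be the signed incidence matrix of $G$. After row $e$ is multiplied by $\ell_e$, the matrix $J(p)$ becomes
$$[\,R(p)\mid \operatorname{diag}(\ell)B\,].$$
Keep $dn-C$ columns of $R(p)$ and $n-1$ columns of $B$ that span the respective column spaces. The kernel of $J(p)$ is trivial exactly when the retained columns are independent.

Let $F$ be a set of $(d+1)n-C-1$ rows. By Laplace expansion, the corresponding minor equals
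$$\sum_{T\subseteq F,\ |T|=n-1}\pm\det R_{F\setminus T}\,\det B_T\prod_{e\in T}\ell_e .$$
By Lemma 1, this is nonzero if and only if one of its terms is nonzero. A term is nonzero exactly when $T$ is a spanning tree and $(V,F\setminus T)$ is $d$-rigid. ∎

*Lemma 3.* Let $y(p)$ list the signed sums of edge lengths around a basis of cycles of $G$. Then $q$ is equivalent to $p$ if and only if $y(q)=y(p)$. The Jacobian of $y$ has rank $\operatorname{rank}J(p)-(n-1)$.

(a) By Lemma 2 this rank is $dn-C$, so $y(p)$ has transcendence degree $dn-C$ over $\mathbb Q$. Move $q$ to *standard position*, in which $q_1=0$ and $q_i\in\operatorname{span}(e_1,\dots,e_{i-1})$ for $i\le d$. There are $dn-C$ remaining coordinates, and $y(q)=y(p)$ is algebraic over them. They are therefore algebraically independent.

Let $f$ be a nonzero rational polynomial, and suppose that $f(gq)=0$ for all orientation-preserving isometries $g$. For rational $g$, the polynomial $f\circ g$ then vanishes on every configuration in standard position. Rational $g$ are dense, so $f=0$, a contradiction. Thus the analytic function $g\mapsto f(gq)$ vanishes only on a null set. There are countably many $f$, so $gq$ is generic for almost every $g$.

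(b) Now the Jacobian of $y$ has rank less than $dn-C$ at $p$. By Lemma 1, a minor that vanishes at $p$ vanishes wherever it is defined, so the rank is constant near $p$. Near $p$, the level set of $y$ is thus an analytic manifold of dimension greater than $C$.

Choose an analytic arc in it through $p$ whose tangent is not an infinitesimal isometry. Some pairwise distance has nonzero derivative, so the points of a short subarc are pairwise noncongruent. A nonzero rational polynomial does not vanish at $p$, and hence has only countably many zeros on the arc. All but countably many points of the arc are therefore generic. ∎

### B. Proof of Lemma 4

By passing to subsets of the indices, it is enough to treat two cases:

- Case I: $j=d+1$ and $\mu\in K$.
- Case II: $j=d+2$.

In both cases $j\ge3$. Put $x_i=s_i\|z-p_i\|$. Then (3) gives
$$\|z'-q_i\|^2=(x_i+\mu-\lambda_i)^2 .\tag{8}$$

*Solving for the delay.* In Case II, choose an affine dependence $(c_i)$ of the $q_i$ with coefficients in $K$. By general position, every $c_i$ is nonzero. Put $\kappa=\sum_ic_i\|q_i\|^2$. When (8) is inserted into the rank constraint (2), the terms in $\mu^2$ cancel. We obtain $\mu=M(x)$, where
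$$M(X)=\frac{\kappa-\sum_ic_i(X_i-\lambda_i)^2}{2\sum_ic_i(X_i-\lambda_i)} .$$
The denominator is nonzero at $x$ by Lemma 1. In Case I, let $M$ be the constant $\mu$.

Differences of the equations (8) are linear in $z'$ and determine it. Hence $z'=Q(x)$, where $Q$ is a polynomial over $K$ in $X$ and $M(X)$. By Lemma 1, the identities
$$\|Q(X)-q_i\|^2=(X_i+M(X)-\lambda_i)^2$$
hold for every $Z\in\mathbb R^d$ and every choice of signs in $X_i=\pm\|Z-p_i\|$, provided that $M(X)$ is defined.

*Sending the sensor to infinity.* Fix an index $h$. Put $\sigma_h=-1$ and $\sigma_i=1$ for $i\ne h$. For a unit vector $w$, take $Z=tw$ and $X_i=\sigma_i\|Z-p_i\|$. As $t\to\infty$,
$$X_i=\sigma_i(t-w\cdot p_i)+O(1/t).$$
In Case II the denominator of $M$ is $-4c_ht+O(1)$, and its numerator is
$$2t\sum_ic_i(w\cdot p_i+\sigma_i\lambda_i)+O(1).$$
So in both cases $M\to w\cdot g+m_0$, for a vector $g$ and a number $m_0$ that do not depend on $w$. In Case I we have $g=0$ and $m_0=\mu$. Consequently,
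$$\|Q-q_i\|^2=t^2-2t\big[\,w\cdot(p_i-\sigma_ig)+\sigma_i(\lambda_i-m_0)\,\big]+o(t).$$

Subtracting these equations from one another shows that $Q/t$ tends to a limit $Aw+a$, which is affine in $w$. Separating the odd and even parts in $w$, we get for all $i,l$
$$\begin{aligned}A^T(q_i-q_l)&=p_i-p_l-(\sigma_i-\sigma_l)g,\\ a\cdot(q_i-q_l)&=\sigma_i(\lambda_i-m_0)-\sigma_l(\lambda_l-m_0).\end{aligned}$$
The terms in $t^2$ give $\|Aw+a\|=1$ for every unit vector $w$. Hence
$$A^Ta=0,\qquad A^TA=(1-\|a\|^2)I.$$
Taking two distinct indices $i,l\ne h$ shows that $A\ne0$. So $A$ is invertible, $a=0$, and $A$ is orthogonal. It follows that
$$\|q_i-q_l\|=\|p_i-p_l\|\quad\text{and}\quad\lambda_i=\lambda_l\qquad\text{for }i,l\ne h.$$
Since $h$ is arbitrary and $j\ge3$, the configurations $(p_i)$ and $(q_i)$ are congruent, and the $\lambda_i$ have a common value $\lambda_0$.

*Identifying the delay.* In Case I, the equation for $a$ with $l=h$ gives $2(\lambda_0-\mu)=0$.

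In Case II, congruence and (2) give $\sum_ic_ix_i^2=\kappa$. We also have $\sum_ic_i(x_i+\mu-\lambda_0)^2=\kappa$. Subtracting, we obtain $(\mu-\lambda_0)\sum_ic_ix_i=0$, and the sum is nonzero by Lemma 1.

Thus $\mu=\lambda_0$ in both cases. Equation (3) now gives $\|z'-q_i\|=\|z-p_i\|$ for all $i$. ∎

### C. Proof of Lemma 5

Number the vertices so that $v$ is last. Put $q$ in standard position and shift $\lambda$ so that $\lambda_1=0$. This changes neither general position nor the rank of any Jacobian.

Let $K_0=\mathbb Q(p_u:u\ne v)$, and let $\partial$ be a derivation that vanishes on $K_0$. By (1), the vector $(\partial q_u,-\partial\lambda_u)_{u\ne v}$ lies in the kernel of the Jacobian of $G-v$ at $q$. By Lemma 2 it is trivial. The normalization then forces it to be zero.

Hence $K=K_0(q_u,\lambda_u:u\ne v)$ is algebraic over $K_0$. The coordinates of $p_v$ are therefore algebraically independent over $K$, and Lemma 4 applies. ∎

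### D. Proof of Lemma 6

We follow the counting method of [2] and [11]. Let $r_2$ be the rank function of the generic planar rigidity matroid, and let $e(X)$ be the number of edges leaving $X$. We first show that every nonempty proper subset $X$ of the vertices of an 8-connected graph satisfies
$$r_2(G[X])+\tfrac12e(X)\ge2|X|+1.\tag{D}$$

We use induction on $|V|$. By [2], $r_2(G[X])=\sum_B(2|B|-3)$, where $B$ runs over the vertex sets of the maximal rigid subgraphs of $G[X]$ with at least one edge. We may complete each $B$ to a clique without changing either side of (D).

Suppose that some $u\in X$ lies in only one $B$ and has no neighbor outside $X$. Then $G$ is not complete and $N(u)$ is a clique, so $G-u$ is 8-connected. Since $r_2(G[X])\ge r_2(G[X\setminus\{u\}])+2$, the induction hypothesis gives (D).

Otherwise, call the sets $B$ and the edges leaving $X$ *blocks*. Give each $u\in X$ the charge $\sum(2-3/|B|)$, summed over the blocks that contain $u$. The total charge is the left side of (D).

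Each $u$ lies in some number $b\ge2$ of blocks, and these satisfy $\sum(|B|-1)\ge8$. Every block contributes at least $1/2$, so the charge is at least $5/2$ when $b\ge5$. For $b=2,3,4$, concavity shows that the charge is at least
$$\frac{b-1}2+2-\frac3{10-b},$$
which equals $17/8$, $18/7$ and $3$, respectively. There are now three cases.

- If $|X|\ge8$, every charge is at least $2+\frac18$.
- If $2\le|X|\le7$, every vertex has two edges leaving $X$. Then $b\ge3$, and every charge is at least $2+\frac12$.
- If $|X|=1$, the charge is at least 4.

In each case (D) follows.

Write $G-v=(V',E')$ and $n'=|V'|$, and let $r_1$ be the rank function of the graphic matroid. By the matroid union theorem [15], $G-v$ splits if
$$|E'\setminus F|+r_2(F)+r_1(F)\ge3n'-4\qquad\text{for all }F\subseteq E'.$$
Let $X_1,\dots,X_t$ be the vertex sets of the components of $(V',F)$. Adding to $F$ an edge inside some $X_i$ does not increase the left side, so we may assume that $F$ contains all such edges. Since $\deg v=8$, we then have $|E'\setminus F|=\frac12\sum_ie(X_i)-4$. By (D), the left side is at least
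$$\sum_i(2|X_i|+1)-4+(n'-t)=3n'-4.\qquad∎$$

### E. Proof of Lemma 7

Fix a vertex $v$ of degree $m$. The number $j_v$ is uniform on $\{0,\dots,m\}$. Given $j_v=j$, the set $S_v$ is a uniform $j$-subset of $N(v)$. Let $\pi_j$ be the probability that such a subset is good. By (7),
$$\mathbb E\alpha_v=\frac1{m+1}\Big(C-\sum_{j=d+1}^m(1-\pi_j)\Big).$$
By P0, every good set lies in the class $X$ of $v$.

**Case 1 ($|X|\ge k$).** We claim that
$$\pi_j\le\frac{m-j}m\qquad\text{for }j\ge d+1.\tag{9}$$
The set $N(v)$ is not good, by assumption. By P1, a good set with at least $d$ elements lies in a unique maximal good set. Let $A$ be a largest good set and write $|A|=m-s$, where $s\ge1$.

We first take $j=d+1$. If $s\ge d+1$, draw the elements one at a time. When the first $d$ form a good set, the last must lie in the maximal good set containing them. Hence
$$\pi_{d+1}\le1-\frac{d+1}{m-d}\le1-\frac{d+1}m.$$

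If $s\le d$, then a $(d+1)$-set with exactly $d$ elements in $A$ is not good, by the maximality of $A$. Using the union bound and $m-1\ge d(d+1)$, the number of these sets is
$$s\binom{m-s}d\ge s\Big(1-\frac{d(s-1)}{m-1}\Big)\binom{m-1}d\ge\frac{s(d+2-s)}{d+1}\binom{m-1}d\ge\binom{m-1}d .$$
This is a fraction $(d+1)/m$ of all $(d+1)$-sets. So (9) holds for $j=d+1$.

For larger $j$, the first $d+1$ elements must form a good set. The others must avoid a fixed element outside the maximal good set that contains them. Thus $\pi_j\le\pi_{d+1}(m-j)/(m-d-1)$, which proves (9).

It follows that
$$\mathbb E\alpha_v\le\frac1{m+1}\Big(C-\sum_{j=d+1}^m\frac jm\Big)=\frac Cm-\frac12\le-\frac1k .$$
A class has only one leader, so $\sum_{v\in X}\beta_v\le1$. The sum over $X$ is therefore at most $1-|X|/k\le0$.

**Case 2 ($|X|\le d+1$).** Here $\pi_j=0$ for $j\ge d+1$. Also $\mathbb E\beta_v\le(d+2)/(m+1)$. Hence
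$$\mathbb E[\alpha_v+\beta_v]\le\frac{C+2d+2-m}{m+1}.$$
For $d\ge3$ we have $C\ge2d$, so $m\ge2C+2\ge C+2d+2$. For $d=2$, (5) gives $m\ge9=C+2d+2$. In both cases the expectation is at most zero.

**Case 3 ($d+2\le|X|\le k-1$).** Now $v$ has at least two neighbors outside $X$, and a good set avoids both. Put $\theta=(m-d)/(m+1)$. Then
$$\frac1{m+1}\sum_{j=d+1}^m\pi_j\le\frac1{m+1}\sum_{j=d+1}^m\frac{(m-j)(m-j-1)}{m(m-1)}=\frac{(m-d)(m-d-1)(m-d-2)}{3(m+1)m(m-1)}\le\frac{\theta^3}3 .$$
The probability that $v$ is a leader is $1/|X|\le1/(d+2)$. Therefore
$$\mathbb E[\alpha_v+\beta_v]\le\frac C{m+1}-\theta+\frac{\theta^3}3+\frac1{d+2}.$$
The right side decreases with $m$, so it is enough to check the smallest degree allowed by (5).

| $d$ | $m$ | $\theta$ | right side |
|---|---|---|---|
| 2 | 9 | $7/10$ | $<-0.03$ |
| 3 | 14 | $11/15$ | $-19/10125$ |
| 4 | 22 | $18/23$ | $<-0.02$ |
| 5 | 32 | $9/11$ | $<-0.03$ |

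For $d\ge6$ we have $\theta\ge1-1/d\ge5/6$. Then
$$\theta-\frac{\theta^3}3>\frac58\ge\frac C{m+1}+\frac1{d+2},$$
so the right side is again negative. This completes the proof of Lemma 7. ∎
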